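\documentclass[onecolumn,a4paper,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Dof}{\mathsf{DoF}}
\newcommand{\bH}{\mathbf H}
\newcommand{\hc}{\check{\mathbf h}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\Hq}{\widehat H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Stotz--B\"olcskei\\ Condition for $K/2$ Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stotz and B\"olcskei proved that a real constant single-antenna interference channel with $K\geqslant 2$ users has $K/2$ degrees of freedom (DoF) if, for each direct gain, the monomials in the cross gains and their products with that direct gain are linearly independent over the rationals. Their proof rests on Hochman's theorem on the dimension of self-similar measures. We give an elementary proof. Each transmitter sends a weighted sum of many symbols from a fixed finite alphabet, and one union bound shows that randomly chosen weights make the desired symbols decodable. No fractal geometry, information dimension, or Diophantine approximation is used. The same device proves that the Shannon-entropy formula of Stotz and B\"olcskei is a lower bound on the DoF for every real channel matrix. We also reprove that the formula is exact under the condition above, and when all cross gains are algebraic.
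\end{abstract}

\section{Introduction}

Interference alignment achieves $K/2$ degrees of freedom (DoF) in $K$-user interference channels (ICs) with generic time-varying gains \cite{CJ08}. For constant real gains, the answer depends on the arithmetic of the channel matrix. If all gains are nonzero, $K/2$ is an upper bound \cite{HMN05}. Motahari et al.\ \cite{MGMK14} used Diophantine approximation to show that the bound is attained for almost all matrices. Etkin and Ordentlich \cite{EO09} showed that, for $K\geqslant3$, it is not attained when the gains are nonzero rationals. Wu et al.\ \cite{WSV15} recast the problem in terms of information dimension and self-similar inputs.

Stotz and B\"olcskei \cite{SB16} found an explicit algebraic condition that guarantees $K/2$ DoF and holds for almost all matrices. They also derived a DoF-formula that involves only Shannon entropies. The condition was later relaxed in \cite{SJBS16,GSJBS22}. The achievability proofs in \cite{SB16,GSJBS22} compute the information dimension of self-similar measures with overlaps by means of a deep theorem of Hochman \cite{Hoc14}. We know of no earlier proof of the explicit condition that avoids this theorem.

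\paragraph*{Contributions}
We prove the main theorem of \cite{SB16}, restated as Theorem~\ref{thm:main} below, under its original assumptions on the channel and the noise. The step that replaces Hochman's theorem is the observation that a thin slab occupies a small part of the unit cube. Apart from this, the achievability proof uses only counting, Fano's inequality, and the channel coding theorem. A short variation proves the achievability of the entropy formula \cite[Thm.~3]{SB16} for all real channel matrices. We include proofs of the converse statements as well, so that both main results of \cite{SB16} are obtained from textbook facts.

The results are known, and so are several ingredients of the proofs. Alphabets built from monomials in the cross gains come from \cite{CJ08,MGMK14}. The growth argument by which we select an alphabet, and the relaxed hypothesis of Proposition~\ref{prop:lower}, are taken from G\"ul et al.\ \cite[Lem.~1, Rem.~4]{GSJBS22}. Superposing many layers from one alphabet is the idea behind the self-similar inputs of \cite{WSV15,SB16}. Randomly weighted streams appear in \cite{Wan11}, where their number is fixed and Khintchine--Groshev type theorems give results for almost all channels. The slab estimate is familiar from the convergence half of the Khintchine--Groshev theorem and from Kaufman's proof of Marstrand's projection theorem \cite{Kau68}. Our contribution is to apply it to independent weights whose number grows with the signal-to-noise ratio, while the channel and the alphabet stay fixed.

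\paragraph*{Notation}
Logarithms have base $2$. We write $H(\cdot)$ for entropy, $h(\cdot)$ for differential entropy, and $\ip{\cdot}{\cdot}$ for the Euclidean inner product. The floor function acts on vectors coordinatewise. A random variable is called discrete if it takes finitely many values. ``Almost all'' refers to Lebesgue measure.

\paragraph*{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:cond} state the model and the main theorem. Section~\ref{sec:prep} lists the tools, Section~\ref{sec:idea} explains the idea, and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:upper} verifies the classical upper bound for the noise distributions considered here. Section~\ref{sec:entropy}, which is not needed for the main theorem, treats the entropy formula.

\section{System model}\label{sec:model}

The model is that of \cite{SB16}. There are $K\geqslant2$ users, and the channel matrix $\bH=(h_{ij})\in\mathbb R^{K\times K}$ is constant and known to all of them. With $a:=\sqrt{\snr}$, receiver $i$ observes
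\[
Y_i=a\sum_{j=1}^K h_{ij}X_j+Z_i .
\]
The noise samples are independent of the inputs and i.i.d.\ over receivers and time. They have a density and satisfy $h(Z_i)>-\infty$ and $H(\lfloor Z_i\rfloor)<\infty$. The messages are independent and uniform, and every codeword of length $n$ has squared Euclidean norm at most $n$. Writing $\overline C(\bH;\snr)$ for the sum-capacity, we set
\[
\Dof(\bH):=\limsup_{a\to\infty}\frac{\overline C(\bH;a^2)}{\log a}.
\]

\section{Explicit conditions for $K/2$ DoF}\label{sec:cond}

Let $\hc$ be the vector of the $m:=K(K-1)$ off-diagonal entries of $\bH$, and let $f_1,f_2,\dots$ list the monomials in $m$ variables, including the constant $1$.

\begin{theorem}[{\cite[Thm.~1]{SB16}}]\label{thm:main}
Suppose that, for each $i=1,\dots,K$, the family\footnote{As in \cite{SB16}, linear independence refers to the indexed family, so two members with the same value count as a dependence.}
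\begin{equation}
f_1(\hc),\ f_2(\hc),\ \dots,\qquad h_{ii}f_1(\hc),\ h_{ii}f_2(\hc),\ \dots \tag{$*$}
\end{equation}
is linearly independent over $\mathbb Q$. Then $\Dof(\bH)=K/2$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

Condition~($*$) holds for almost all $\bH$, since it fails only on the zero sets of countably many nonzero polynomials. We use just two of its consequences. First, all entries of $\bH$ are nonzero, because each belongs to one of the families. Second, no $h_{ii}$ lies in the field $\mathbb Q(\hc)$ generated by the off-diagonal entries. Indeed, if $h_{ii}=p(\hc)/q(\hc)$ for integer polynomials $p,q$ with $q(\hc)\neq0$, then $h_{ii}q(\hc)-p(\hc)=0$ is a non-trivial linear relation.

\section{Preparatory material}\label{sec:prep}

\subsection{Two facts from information theory}

The channel coding theorem \cite{CT06}, applied to each user with the interference treated as noise, gives
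\begin{equation}\label{eq:coding}
\overline C(\bH;a^2)\geqslant\sum_{i=1}^K I(X_i;Y_i)
\end{equation}
for all independent discrete $X_1,\dots,X_K$ with values in $[-1,1]$. Fano's inequality \cite{CT06} states that if $W$ takes at most $N$ values and can be guessed from $Y$ with error probability at most $p$, then $H(W\,|\,Y)\leqslant 1+p\log N$.

\subsection{The volume of a slab}

\begin{lemma}\label{lem:slab}
Let $T$ be uniform on $[0,1]^L$, and let $v\in\mathbb R^L$ have a coordinate of modulus at least $\delta>0$. Then, for all $\eta>0$,
\[
\mathbb P\big[\,|\ip{T}{v}|\leqslant\eta\,\big]\leqslant 2\eta/\delta .
\]
\end{lemma}
\begin{IEEEproof}
Suppose that $|v_k|\geqslant\delta$. Given the other coordinates of $T$, the event confines $T_k$ to an interval of length $2\eta/|v_k|$.
\end{IEEEproof}

\section{The idea of the proof}\label{sec:idea}

A finite alphabet of polynomials in $\hc$ can align the interference. If $h_{ii}\notin\mathbb Q(\hc)$, then different desired symbols produce noiseless outputs that are at least some $\delta>0$ apart. The difficulty is that the hypothesis gives no quantitative control of $\delta$ as the alphabet grows.

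We therefore fix the alphabet and send $L$ symbols at once, as a weighted sum. The inputs of \cite{WSV15,SB16} use the geometric weights $1,r,r^2,\dots$. Differences of outputs are then power series in the single parameter $r$, and their small values are hard to control. With $L$ independent weights, the differences are linear forms in the weights, and Lemma~\ref{lem:slab} applies. The unknown $\delta$ enters the minimum distance only once, regardless of $L$. It thus costs a constant factor in power, which does not affect the DoF.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By the two consequences of Condition~($*$) noted in Section~\ref{sec:cond}, Theorem~\ref{thm:main} follows from the next two propositions. The first is the classical bound of \cite{HMN05}, which is also invoked in \cite{SB16}. We prove it in Section~\ref{sec:upper}.

\begin{proposition}\label{prop:upper}
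If all off-diagonal entries of $\bH$ are nonzero, then $\Dof(\bH)\leqslant K/2$.
\end{proposition}

\begin{proposition}\label{prop:lower}
If $h_{ii}\notin\mathbb Q(\hc)$ for all $i$, then $\Dof(\bH)\geqslant K/2$.
\end{proposition}
\begin{IEEEproof}
Fix $\varepsilon>0$.

\emph{Step 1: The alphabet.}
For $d\geqslant1$, let $\cA_d$ be the set of numbers $p(\hc)$, where $p$ is a polynomial of degree at most $d$ with integer coefficients of modulus at most $(2K)^d$. Then
\[
0<\log|\cA_d|\leqslant(d+1)^m\log\big(2(2K)^d+1\big).
\]
A positive sequence of at most polynomial growth cannot increase by a factor $1+\varepsilon$ at every step. Hence there is a $d$ for which $\cA:=\cA_d$ and $\cB:=\cA_{d+1}$ satisfy
\begin{equation}\label{eq:growth}
\log|\cB|\leqslant(1+\varepsilon)\log|\cA| .
\end{equation}
For all $w_1,w_1',\dots,w_K,w_K'\in\cA$ and all $i$, we have
\begin{equation}\label{eq:align}
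w_i-w_i'\in\cB\qquad\text{and}\qquad\sum_{j\neq i}h_{ij}(w_j-w_j')\in\cB ,
\end{equation}
because both are given by polynomials of degree at most $d+1$ with coefficients of modulus at most $2(K-1)(2K)^d$. Since $\cB$ is a finite subset of $\mathbb Q(\hc)$ and $h_{ii}\notin\mathbb Q(\hc)$,
\begin{equation}\label{eq:delta}
\delta:=\min\{|h_{ii}u+v| \,:\, 1\leqslant i\leqslant K,\ u,v\in\cB,\ u\neq0\}>0 .
\end{equation}

\emph{Step 2: The weights.}
Let $L\geqslant1$ and $\eta:=\delta/(4K|\cB|^{2L})$. There are at most $K|\cB|^{2L}$ vectors of the form $h_{ii}u+v$ with $1\leqslant i\leqslant K$, $u,v\in\cB^L$, and $u\neq0$. By \eqref{eq:delta}, each has a coordinate of modulus at least $\delta$. Lemma~\ref{lem:slab} and the union bound show that, with probability at least $1/2$, a uniform $t\in[0,1]^L$ satisfies
\begin{equation}\label{eq:sep}
|\ip{t}{h_{ii}u+v}|>\eta\qquad\text{for all $i$ and all $u,v\in\cB^L$ with $u\neq0$.}
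\end{equation}
Fix such a $t$.

\emph{Step 3: The rate.}
Let $W_1,\dots,W_K$ be independent and uniform on $\cA^L$. With $\mu:=\max_{w\in\cA}|w|$, transmitter $j$ sends
\[
X_j:=\frac{\ip{t}{W_j}}{\mu L}\in[-1,1].
\]
Consider two realizations $(w_1,\dots,w_K)$ and $(w_1',\dots,w_K')$ with $w_i\neq w_i'$. By \eqref{eq:align}, applied to each coordinate, and \eqref{eq:sep}, their noiseless outputs at receiver $i$ differ by more than
\[
g:=\frac{a\eta}{\mu L}=\frac{a\,\delta}{4K\mu L\,|\cB|^{2L}} .
\]
Receiver $i$ therefore recovers $W_i$ from the noiseless output nearest to $Y_i$ whenever $|Z_i|\leqslant g/2$. Now let $a\to\infty$ and take
\[
L:=\left\lfloor\frac{\log a}{2(1+\varepsilon)\log|\cB|}\right\rfloor .
\]
Then $|\cB|^{2L}\leqslant a^{1/(1+\varepsilon)}$ and $L=O(\log a)$, while $\delta$ and $\mu$ are fixed. Thus $g\to\infty$ and $\mathbb P[|Z_i|>g/2]\to0$. By data processing and Fano's inequality,
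\[
I(X_i;Y_i)\geqslant I(W_i;Y_i)\geqslant(1-o(1))\,L\log|\cA| .
\]
Together with \eqref{eq:coding} and \eqref{eq:growth}, this gives
\[
\Dof(\bH)\geqslant\frac{K\log|\cA|}{2(1+\varepsilon)\log|\cB|}\geqslant\frac{K}{2(1+\varepsilon)^2}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
Proposition~\ref{prop:lower} also covers the matrices with rational off-diagonal and irrational diagonal entries, which are treated separately in \cite[Sec.~VIII]{SB16}.
\end{remark}

\begin{remark}
Our inputs depend on $\snr$, as the definition of $\Dof(\bH)$ permits. We make no claim about the information dimension of the self-similar inputs used in \cite{SB16}.
\end{remark}

\section{The classical upper bound}\label{sec:upper}

The noise in Section~\ref{sec:model} need not be Gaussian or have finite variance, so we include a proof of Proposition~\ref{prop:upper}. As in \cite{WSV15}, we compare differential entropies with quantized ones. For a discrete random vector $U$ in $\mathbb R^n$, put $\Hq(U):=H(\lfloor U\rfloor)$. We assume $a\geqslant1$. The constants implied by $O(\cdot)$ may depend on $\bH$, on the noise distribution, and on $c,c'$ below, but not on $a$, $n$, or the code.

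\begin{lemma}\label{lem:quant}
Let $U,U'$ be discrete random vectors in $\mathbb R^n$, let $Z$ consist of $n$ noise samples independent of $U$, and let $c,c'$ be constants.
\begin{enumerate}
\item[(a)] $h(U+Z)=\Hq(U)+O(n)$.
\item[(b)] If $\|U'-cU\|_\infty\leqslant c'$, then $\Hq(U')\leqslant\Hq(U)+O(n)$.
\item[(c)] If $\|U\|_2^2\leqslant ca^2n$, then $\Hq(U)\leqslant n\log a+O(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A density on a unit cube has differential entropy at most $0$. Hence $h(V)\leqslant H(\lfloor V\rfloor)$ for every $V$ with a density and $H(\lfloor V\rfloor)<\infty$. In particular, $h(Z)$ is finite and equal to $O(n)$. The vector $G:=\lfloor U+Z\rfloor-\lfloor U\rfloor$ differs from $\lfloor Z\rfloor$ by an element of $\{0,1\}^n$, so $H(G)=O(n)$. The claim follows from
\begin{align*}
h(U+Z)&\leqslant H(\lfloor U+Z\rfloor)\leqslant\Hq(U)+H(G),\\
h(U+Z)-h(Z)&=I(U;U+Z)\geqslant I(\lfloor U\rfloor;\lfloor U+Z\rfloor)\geqslant\Hq(U)-H(G).
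\end{align*}
(b) Given $\lfloor U\rfloor$, each coordinate of $\lfloor U'\rfloor$ takes at most $|c|+2c'+2$ values.

(c) Let $\Theta$ be uniform on $[0,1)^n$ and independent of $U$. Then $\Hq(U)=h(\lfloor U\rfloor+\Theta)$ and $\|\lfloor U\rfloor+\Theta\|_2^2\leqslant(2ca^2+2)n$. The Gaussian maximum-entropy bound gives $\Hq(U)\leqslant\frac n2\log(2\pi e(2ca^2+2))$.
\end{IEEEproof}

Consider a sequence of codes that achieves a given rate tuple. Take a member of length $n$ and rates $R_1,\dots,R_K$, and let $X_i,Y_i,Z_i\in\mathbb R^n$ now denote entire blocks. For $n$ large enough, Fano's inequality gives $nR_i\leqslant I(X_i;Y_i)+n$ for all $i$. Put
\[
S_i:=a\sum_{j=1}^Kh_{ij}X_j,\qquad\widetilde S_i:=a\sum_{j\neq i}h_{ij}X_j .
\]
Since $I(X_i;Y_i)=h(S_i+Z_i)-h(\widetilde S_i+Z_i)$, parts (a) and (c) of Lemma~\ref{lem:quant} yield, for every $\bH$,
\begin{equation}\label{eq:code}
nR_i+\Hq(\widetilde S_i)\leqslant\Hq(S_i)+O(n)\leqslant n\log a+O(n).
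\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:upper}]
Let $k\neq i$. Removing the independent interference at receiver $k$ can only increase $I(X_k;Y_k)$. Hence
\begin{align*}
nR_k&\leqslant h(ah_{kk}X_k+Z_k)+O(n)\\
&\leqslant h(ah_{ik}X_k+Z_i)+O(n)\\
&\leqslant h(\widetilde S_i+Z_i)+O(n)=\Hq(\widetilde S_i)+O(n).
\end{align*}
The second line uses Lemma~\ref{lem:quant}(a) and (b), with $c=h_{kk}/h_{ik}$. The third holds because adding an independent vector does not decrease differential entropy. By \eqref{eq:code}, $R_i+R_k\leqslant\log a+O(1)$. Averaging over all pairs gives $\sum_iR_i\leqslant\frac K2\log a+O(1)$.
\end{IEEEproof}

\section{The DoF-formula in terms of Shannon entropy}\label{sec:entropy}

For independent discrete real random variables $W_1,\dots,W_K$, write
\begin{equation}\label{eq:V}
V_i:=\sum_{j=1}^Kh_{ij}W_j,\qquad\widetilde V_i:=\sum_{j\neq i}h_{ij}W_j ,
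\end{equation}
and define
\[
\Delta(\bH):=\sup_{W_1,\dots,W_K}\frac{\sum_{i=1}^K\big[H(V_i)-H(\widetilde V_i)\big]}{\max_iH(V_i)} .
\]
The supremum runs over the choices with nonzero denominator, and we set $\Delta(\mathbf 0):=0$. Since $H(V_i)-H(\widetilde V_i)=I(W_i;V_i)$, we have $0\leqslant\Delta(\bH)\leqslant K$.

\begin{theorem}[{\cite[Thm.~3]{SB16}}]\label{thm:entropy}
\emph{Achievability:} Every $\bH\in\mathbb R^{K\times K}$ satisfies $\Dof(\bH)\geqslant\Delta(\bH)$.

\emph{Converse:} Equality holds under Condition~($*$), and hence for almost all $\bH$. It also holds if all off-diagonal entries of $\bH$ are algebraic and the diagonal entries are arbitrary.
\end{theorem}

\subsection{Achievability}

We repeat Steps 2 and 3 of Section~\ref{sec:proof}, with typical sets in place of $\cB^L$. Fix $\varepsilon>0$ and $W_1,\dots,W_K$ with $\rho:=\max_iH(V_i)>0$. Let $\mu$ be the largest modulus of a value of any $W_j$, and let $\delta>0$ be the smallest distance between two distinct values of the same $V_i$. Let $W_j^L$ consist of $L$ i.i.d.\ copies of $W_j$, independent across $j$, and put $V_i^L:=\sum_jh_{ij}W_j^L$. By the asymptotic equipartition property \cite{CT06}, there are sets $\cT_i$ of values of $V_i^L$ with $|\cT_i|\leqslant2^{L(\rho+\varepsilon)}$ and $\mathbb P[V_i^L\in\cT_i]\to1$ as $L\to\infty$.

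Let $\eta:=2^{-L(\rho+2\varepsilon)}$. Denote by $\mathcal E_t$ the event that, for some $i$, either $V_i^L\notin\cT_i$ or some $v\in\cT_i\setminus\{V_i^L\}$ satisfies $|\ip{t}{v-V_i^L}|\leqslant\eta$. By Lemma~\ref{lem:slab} and the union bound, the average of $\mathbb P[\mathcal E_t]$ over $t\in[0,1]^L$ is at most $o(1)+2K2^{-L\varepsilon}/\delta$. We can therefore choose $t=t(L)$ such that $\mathbb P[\mathcal E_t]\to0$.

Take $L:=\lfloor(\log a)/(\rho+3\varepsilon)\rfloor$ and $X_j:=\ip{t}{W_j^L}/(\mu L)\in[-1,1]$. Receiver $i$ selects the $v\in\cT_i$ for which $a\ip{t}{v}/(\mu L)$ is nearest to $Y_i$. This recovers $V_i^L$ unless $\mathcal E_t$ occurs or $|Z_i|>g/2$, where
\[
g:=\frac{a\eta}{\mu L}\geqslant\frac{2^{L\varepsilon}}{\mu L}\to\infty .
\]
As $V_i^L$ takes at most exponentially many values in $L$, Fano's inequality gives $H(V_i^L\,|\,Y_i)=o(L)$. Consequently,
\[
I(X_i;Y_i)\geqslant I(W_i^L;Y_i)\geqslant I(V_i^L;Y_i)-H(V_i^L\,|\,W_i^L)=L\big[H(V_i)-H(\widetilde V_i)\big]-o(L).
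\]
By \eqref{eq:coding}, $\Dof(\bH)\geqslant\sum_i[H(V_i)-H(\widetilde V_i)]/(\rho+3\varepsilon)$. Let $\varepsilon\to0$ and take the supremum over $W_1,\dots,W_K$. \hfill\IEEEQED

\subsection{Converse under Condition~($*$)}

Let the $W_j$ be independent and uniform on the alphabet $\cA$ of Step~1 in Section~\ref{sec:proof}. By \eqref{eq:align} and \eqref{eq:delta}, $V_i$ determines $W_i$, so $H(V_i)=\log|\cA|+H(\widetilde V_i)$. Taking $w_j'=0$ in \eqref{eq:align} shows that $\widetilde V_i\in\cB$, and \eqref{eq:growth} then gives $H(V_i)\leqslant(2+\varepsilon)\log|\cA|$. Thus $\Delta(\bH)\geqslant K/(2+\varepsilon)$ for every $\varepsilon>0$, while $\Dof(\bH)=K/2$ by Theorem~\ref{thm:main}. \hfill\IEEEQED

\subsection{Converse for algebraic off-diagonal entries}

In \cite{SB16} this case is deduced from the proof of \cite[Thm.~4]{WSV15}. We argue directly, by rounding the codewords to a cut-and-project set in the sense of Meyer \cite{Mey72}.

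\begin{lemma}\label{lem:round}
If the off-diagonal entries of $\bH$ are algebraic, then there are a map $w\colon\mathbb R\to\mathbb R$ and constants $c,\gamma>0$ such that $|w(x)-x|\leqslant c$ for all $x$ and, for each $i$, distinct numbers of the form $\sum_{j\neq i}h_{ij}w(x_j)$ are at least $\gamma$ apart.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal O$ be the ring of integers of the number field $\mathbb Q(\hc)$. Let $\sigma_1,\dots,\sigma_D$ be the embeddings of this field in $\mathbb C$, with $\sigma_1$ the inclusion in $\mathbb R$. We use two standard facts \cite[Ch.~I]{Neu99}. The $r$ real embeddings, together with one from each of the $s$ complex conjugate pairs, map $\mathcal O$ onto a full-rank lattice in $\mathbb R^r\times\mathbb C^s$. For nonzero $y\in\mathcal O$, the product $\prod_k\sigma_k(y)$ is a nonzero integer.

The point $(x,0,\dots,0)$ lies within a fixed distance $c$ of the lattice. So there is a $w(x)\in\mathcal O$ with $|w(x)-x|\leqslant c$ and $|\sigma_k(w(x))|\leqslant c$ for $k\geqslant2$. Choose a positive integer $q$ with $qh_{ij}\in\mathcal O$ for all $i\neq j$. Any number $y=q\sum_{j\neq i}h_{ij}(w(x_j)-w(x_j'))$ lies in $\mathcal O$ and satisfies $|\sigma_k(y)|\leqslant c'$ for $k\geqslant2$, where $c'>0$ depends only on $\bH$. If $y\neq0$, then $|y|(c')^{D-1}\geqslant1$. Take $\gamma:=1/(q(c')^{D-1})$.
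\end{IEEEproof}

Consider a code as in Section~\ref{sec:upper}. Put $W_j:=w(aX_j)$, with $w$ applied coordinatewise, and define the vectors $V_i,\widetilde V_i\in\mathbb R^n$ by \eqref{eq:V}. Both $\|V_i-S_i\|_\infty$ and $\|\widetilde V_i-\widetilde S_i\|_\infty$ are bounded by a constant. Moreover, each coordinate of $\widetilde V_i$ has at most $1+1/\gamma$ possible values in any unit interval. With Lemma~\ref{lem:quant}(b), we obtain
\begin{align*}
\Hq(S_i)&\leqslant\Hq(V_i)+O(n)\leqslant H(V_i)+O(n),\\
H(\widetilde V_i)&\leqslant\Hq(\widetilde V_i)+O(n)\leqslant\Hq(\widetilde S_i)+O(n).
\end{align*}
Since $W_i$ is a function of the $i$-th message, we also have $H(W_i)\leqslant nR_i$. Combining these bounds with \eqref{eq:code} yields
\begin{align}
nR_i&\leqslant H(V_i)-H(\widetilde V_i)+O(n),\label{eq:num}\\
H(V_i)&\leqslant nR_i+H(\widetilde V_i)\leqslant n\log a+O(n).\label{eq:den}
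\end{align}
Choose $t\in\mathbb R^n$ outside finitely many hyperplanes, so that $\ip{t}{\cdot}$ is injective on the values of all $V_i$ and $\widetilde V_i$. Replacing each $W_j$ by the scalar $\ip{t}{W_j}$ preserves independence and the entropies $H(V_i)$ and $H(\widetilde V_i)$. The definition of $\Delta(\bH)$ therefore gives
\[
\sum_{i=1}^K\big[H(V_i)-H(\widetilde V_i)\big]\leqslant\Delta(\bH)\max_iH(V_i),
\]
which also holds, trivially, if the maximum is zero. By \eqref{eq:num} and \eqref{eq:den}, $\sum_iR_i\leqslant\Delta(\bH)\log a+O(1)$. Hence $\Dof(\bH)\leqslant\Delta(\bH)$, and Theorem~\ref{thm:entropy} is proved. \hfill\IEEEQED

\end{document}
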